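# A Spectral Cramér–Rao Bound for the Shape of Multivariate Generalized Gaussian Distributions in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Cramér–Rao bound for the shape parameter $\beta$ of a multivariate generalized Gaussian distribution (MGGD) does not depend on the scatter matrix. This paper considers zero-mean MGGDs whose dimension $p$ grows in proportion to the sample size $N$, and whose scatter matrix has bounded condition number and unknown eigenvectors. We prove that the local minimax mean square error for $\beta$ is asymptotic to $(2\beta^2/N)[1+\beta(1/\rho-1)]^2$. The factor $\rho\in(0,1]$ is given explicitly by the cube of the limiting density of the sample eigenvalues. It equals one, which gives the classical bound, only when the spectrum of the scatter matrix is a point mass. We then construct a non-iterative, asymptotically normal estimator that attains the new bound at all these spectra simultaneously, without knowing them. The results hold for every $\beta>0$ and include the case $N<p$.

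## I. Introduction

Multivariate generalized Gaussian distributions are elliptical laws in which a single parameter $\beta$ controls the tails. They contain the Gaussian law ($\beta=1$) and are standard models for wavelet coefficients, textures and impulsive noise. In these applications the scatter matrix is unknown, and $\beta$ must be estimated in its presence.

Pascal, Bombrun, Tourneret and Berthoumieu [1] proved existence and uniqueness of the maximum likelihood estimator (MLE) of the scatter matrix for known $\beta\in(0,1)$. Zhang, Wiesel and Greco [2] covered all $\beta>0$, and a convex formulation appears in [3], again with $\beta$ given. For unknown $\beta$, the simulations of [1], made with $p=3$, show a variance close to the Cramér–Rao lower bound (CRLB) derived from [4]. This leaves open how well $\beta$ can be estimated when $p$ is comparable to $N$.

The closest high-dimensional works estimate the elliptical kurtosis. For an MGGD, its deviation from the Gaussian value is only about $(2/p)(1/\beta-1)$. Mardia's statistic [5] requires $N>p$. The marginal estimator of Ke, Bose and Fan [6] has a variance term of order $1/(Np)$, too large to resolve such a deviation when $N\asymp p$. Wang and Lopes [7] and Zhou, Xu and Wang [8] use the Euclidean norms and inner products of the observations. A recent goodness-of-fit test for high-dimensional MGGDs [9] takes a $\sqrt N$-consistent estimator of $\beta$ as an assumption. None of these works identifies the best accuracy for $\beta$ at a given scatter spectrum.

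This paper determines that accuracy and attains it, for zero-mean data with $p\asymp N$ and a scatter matrix with bounded condition number and unknown eigenvectors. The main difficulty is the lower bound. We show that all the information on $\beta$ that survives ignorance of the eigenvectors is carried by the diagonal of one function of the Gram matrix.

Several ingredients come from earlier work. The function in question is, up to a factor $x$, the precision matrix oracle of Ledoit and Péché [10]. The integral of a cubed density in our bound is a weighted form of Voiculescu's free Fisher information [11]. Our central limit theorem uses Stein's method for eigenfunctions of a Laplacian, as in Meckes [12].

Section II defines the model and the estimator. Section III states the results. Section IV derives them from four propositions, which are proved in the appendices. Section V gives examples, and Section VI concludes.

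## II. Problem formulation

### A. Definitions

The columns of $X=(\mathbf x_1,\dots,\mathbf x_N)$ are independent vectors of $\mathbb R^p$ with density proportional to
$$|\Sigma|^{-1/2}\exp\Big\{-\frac p{2\beta}\Big(\frac{\mathbf x^T\Sigma^{-1}\mathbf x}{p}\Big)^{\beta}\Big\}.\tag{1}$$
This is the model of [1], whose scale $m$ and normalized scatter $M$ correspond to $\Sigma=p^{-1}(p/\beta)^{1/\beta}mM$. We set $c=p/N$. The empirical distribution of the eigenvalues of $\Sigma$ is denoted by $H$, and its moments by $h_j$.

### B. Stochastic representation

Write $X=\Sigma^{1/2}Z$. The columns of $Z$ are $\mathbf z_i=\sqrt{r_i}\,\boldsymbol\xi_i$, where $\boldsymbol\xi_i$ is uniform on the unit sphere and independent of $r_i$. With $n=p/(2\beta)$, the variable $t_i=\log(r_i/p)$ has a log-concave density proportional to $\exp(pt/2-ne^{\beta t})$, and
$$E\,e^{at_i}=\frac{\Gamma(n+a/\beta)}{\Gamma(n)\,n^{a/\beta}}.\tag{2}$$
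Hence $\sqrt p\,t_i$ is asymptotically $\mathcal N(0,2/\beta)$. Every fixed moment of $\sqrt p\,t_i$ and of $e^{\pm t_i}$ is bounded for large $p$.

The score of one observation for $\beta$ is
$$\ell_i=\text{const}-\frac p{2\beta^2}(\beta t_i-1)e^{\beta t_i}=\text{const}-\frac{p\,t_i^2}4+O\big(p|t_i|^3e^{\beta|t_i|}\big).\tag{3}$$
Its variance tends to $1/(2\beta^2)$. It is asymptotically uncorrelated with the scale score, a multiple of $e^{\beta t_i}-1$, and it is orthogonal to the scores for volume-preserving changes of $\Sigma$. The classical CRLB for $\beta$ is therefore asymptotic to $2\beta^2/N$, whatever $\Sigma$.

### C. Shape estimation for unknown scatter

Consider the two $N\times N$ matrices
$$K=X^TX/N,\qquad W=Z^TZ/N.$$
The diagonal of $W$ contains the radii, but only $K$ is observed. We replace $W$ by a polynomial in $K$ fitted from the sample eigenvalues.

Fix a degree $k\ge1$. Let $\hat\mu_j=\operatorname{Tr}(K^j)/N$, and for $1\le j,l\le k$ define
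$$\hat C_{jl}=\hat\mu_{j+l}-\hat\mu_j\hat\mu_l,\quad \hat\chi_j=\sum_{l=1}^j\hat\mu_l\hat\mu_{j-l},\quad \hat a=\hat C^{-1}\hat\chi,\quad \hat\rho_k=\frac{\hat\chi^T\hat a}{c}.\tag{4}$$
The estimator $\hat\beta_k$ is given by
$$T=\sum_{i=1}^N\Big(\sum_{j=1}^k\hat a_j\big[(K^j)_{ii}-\hat\mu_j\big]\Big)^2,\qquad \frac1{\hat\beta_k}=\max\Big\{1-\frac1{\hat\rho_k}+\frac T{2c\hat\rho_k^2},\ \frac1N\Big\}.\tag{5}$$
We set $\hat\beta_k=1$ if $\hat C$ is singular.

**Remark II.1.** The estimator is invariant under rotations and under a common rescaling of the data. For $k=1$ it uses only $\operatorname{Tr}K$, $\operatorname{Tr}K^2$ and the sample variance of the $\|\mathbf x_i\|^2$. It is then a norm-based kurtosis estimator of the kind studied in [7], [8].

## III. Statements of the main results

### A. Notations

For a constant $\kappa>1$, we use the following assumption.

- $(A_\kappa)$: $\beta$, $c$ and all eigenvalues of $\Sigma$ belong to $[1/\kappa,\kappa]$.

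Since the data can be rescaled, only the condition number of $\Sigma$ is really restricted. Limits are taken as $N\to\infty$, and error terms are uniform under $(A_\kappa)$.

Let $\mu$ be the Marchenko–Pastur law with parameters $(c,H)$. It is the limiting eigenvalue distribution of $K$ for Gaussian data [13], and it is supported in $[0,R]$, where $R=\kappa(1+\sqrt\kappa)^2$. For $\operatorname{Im}z>0$, its Stieltjes transform $s(z)=\int\mu(dx)/(x-z)$ is the solution with $\operatorname{Im}s>0$ of
$$z=-\frac1s+c\int\frac{t}{1+ts}\,H(dt).\tag{6}$$
By [14], $s$ extends continuously to the real points $x\neq0$. Moreover, $\mu$ consists of an atom $(1-c)_+$ at zero and the continuous density $g=\pi^{-1}\operatorname{Im}s$ on $(0,\infty)$.

Define
$$\rho=\rho(c,H)=\frac1{3c}\Big[1-(1-c)_+^3+4\pi^2\int_0^\infty x^2g(x)^3\,dx\Big],\tag{7}$$
$$V(\beta,\rho)=2\beta^2\Big[1+\beta\Big(\frac1\rho-1\Big)\Big]^2.\tag{8}$$
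Let $\mu_j$ be the moments of $\mu$, and let $\rho_k$ be given by (4) with $\mu_j$ in place of $\hat\mu_j$. In particular, $\rho_1=h_1^2/h_2$.

Finally, let $I_N$ be the Fisher information on $\beta$ contained in $K$, with $\Sigma$ held fixed. Every rotation invariant statistic is a function of $K$.

### B. Contributions

**Theorem III.1 (lower bound).** *Under $(A_\kappa)$,*
$$\frac{I_N}{N}=\frac1{V(\beta,\rho)}+o(1).$$
*If $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$, then every estimator $\tilde\beta$, invariant or not, satisfies*
$$\sup_{|\beta'-\beta|\le\delta_N}\ \sup_{O\in O(p)}N\,E_{\beta',\,O\Sigma O^T}(\tilde\beta-\beta')^2\ \ge\ V(\beta,\rho)-o(1).\tag{9}$$
*This holds even if $\tilde\beta$ may use the eigenvalues of $\Sigma$.*

**Theorem III.2 (attainment).** *Under $(A_\kappa)$, for each fixed $k$,*
$$N\,E(\hat\beta_k-\beta)^2=V(\beta,\rho_k)+o(1),\qquad \frac{\sqrt N(\hat\beta_k-\beta)}{\sqrt{V(\beta,\rho_k)}}\xrightarrow{d}\mathcal N(0,1),\tag{10}$$
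*and $0\le\rho-\rho_k\le C_\kappa/k$, where $C_\kappa$ depends only on $\kappa$. There is a universal sequence $k_N\to\infty$ such that, for every $\kappa$, the estimator $\hat\beta=\hat\beta_{k_N}$ satisfies (10) with $\rho$ in place of $\rho_k$.*

Thus unknown eigenvectors multiply the CRLB by $[1+\beta(1/\rho-1)]^2$, and unknown eigenvalues cost nothing more. The sequence $k_N$ comes from a diagonal argument and is not explicit. The explicit estimator of degree $k$ is efficient up to a factor $1+O(1/k)$.

**Corollary III.1.** *Assume $(A_\kappa)$.*

1. *If $H$ is a point mass, then $\rho_1=\rho=1$. Otherwise $\rho_1<\rho<1$.*
2. *Let $\beta$ range over a fixed nondegenerate closed interval, and $\Sigma$ over any set closed under orthogonal conjugation. Then $N$ times the minimax mean square error equals $\sup V(\beta,\rho)+o(1)$, the supremum being over the same parameters. The single estimator $\hat\beta$ attains this value for all such sets.*
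3. *There is $\epsilon_\kappa>0$ with the following property. For every estimator invariant under all invertible linear maps of the data, the left side of (9) is at least $2\beta^2+\epsilon_\kappa-o(1)$, even at $\Sigma=I_p$.*

By item 1, for every nondegenerate limiting spectrum the classical CRLB is out of reach and $\hat\beta_1$ is inefficient. Item 3 covers the MLE of $\beta$, however it is invariantly defined, and estimators based on Mardia's kurtosis. At $\Sigma=I_p$ they all miss the bound $2\beta^2/N$, which $\hat\beta$ attains.

## IV. Proof outline

### A. Four propositions

We write $\zeta\prec a_N$, or $\zeta=O_\prec(a_N)$, if for all $\epsilon>0$ and $m\ge1$ one has $\|\zeta\|_{L^m}\le N^\epsilon a_N$ for large $N$. The bound is uniform in the parameters and sample indices. It is preserved by conditional expectations and by maxima over polynomially many indices, and such bounds can be added and multiplied.

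Let $\mathcal A$ denote the noncommutative polynomials in $K$ and $W$ with bounded degree and bounded deterministic coefficients. For $A,B\in\mathcal A$, put
$$\tau_N(A)=\frac{\operatorname{Tr}A}N,\quad d_i(A)=\sqrt N\,\big(A_{ii}-\tau_N(A)\big),\quad S(A,B)=\sum_id_i(A)d_i(B).$$
Also put
$$u_i=(r_i/p)^{\beta-1},\qquad v_i=\sqrt N(u_i-1),\qquad\gamma=(\beta-1)/c.$$
The differential of the log-density of $Z$ is $-\frac12\sum_iu_i\,dr_i$.

**Proposition IV.1.** *For each word $P$ in $K,W$ there is a polynomial $\tau(P)$ in $c,h_1,h_2,\dots$, independent of $\beta$, such that $\tau_N(P)=\tau(P)+O_\prec(1/N)$. Extend $\tau$ linearly. For $A,B,P,Q\in\mathcal A$, one has $d_i(A)\prec1$, $S(A,B)-ES(A,B)\prec\sqrt N$, and*
$$\sum_{i,j}d_i(A)P_{ij}Q_{ij}d_j(B)=\tau(P)\tau(Q)S(A,B)+O_\prec(1),\tag{11}$$
$$\sum_{i,j}v_iP_{ij}Q_{ij}d_j(B)=\gamma\,\tau(P)\tau(Q)S(W,B)+O_\prec(1).\tag{12}$$

*Proof.* See Appendix A.

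For symmetric $A,B\in\mathcal A$, define
$$\langle A,B\rangle=\tau(AB)-\tau(A)\tau(B),\qquad\chi(A)=\langle A,W\rangle.$$
This form is positive semidefinite, and $\tau(W)=\chi(W)=c$. For a symmetric polynomial $\psi(x,y)=\sum\psi_{lm}x^ly^m$, write $\psi[W]=\sum\psi_{lm}K^lWK^m$. We call $\psi$ *off-diagonal* if $\psi(x,x)\equiv0$.

Let
$$f(x)=c-1-2x\operatorname{Re}s(x)\quad(x>0),\qquad f(0)=0,$$
and let $q_k$ be the projection of $f$ in $L^2(\mu)$ onto polynomials of degree at most $k$. We also write $q_k$ for the matrix $q_k(K)$.

**Proposition IV.2.**

1. *The nonconstant coefficients of $q_k$ are given by (4) with $\mu_j$ in place of $\hat\mu_j$, and $\chi(q_k)=\langle q_k,q_k\rangle=c\rho_k$.*
2. *One has $0\le\rho-\rho_k\le C_\kappa/k$. Both $\rho$ and $\rho_k$ are continuous in $(c,H)$, and item 1 of Corollary III.1 holds.*
3. *For every $(c,H)$ and $\epsilon>0$, there are $k\ge1/\epsilon$ and an off-diagonal $\psi$ such that $\tau\big((W-q_k-\psi[W])^2\big)<\epsilon^2$.*

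*Proof.* See Appendix B.

Next define
$$\Lambda(A,B)=2\langle A,B\rangle+\frac2c\Big(\frac1\beta-1\Big)\chi(A)\chi(B),$$
$$Y(A,B)=\frac{S(A,B)-N\Lambda(A,B)}{\sqrt N},\qquad A^\sharp=A+\gamma\chi(A)W.$$
A direct computation gives $\Lambda(A^\sharp,B)=2\langle A,B\rangle$. Since $\chi(A)^2\le c\langle A,A\rangle$, we also have $0\le\Lambda(A,A)\le2\kappa\langle A,A\rangle$.

**Proposition IV.3.** *For symmetric $A,B\in\mathcal A$, one has $Y(A,B)\prec1$, $EY(A,B)\prec N^{-1/2}$, and*
$$EY(A,B)^2=\sigma^2+o(1),\qquad\sigma^2=\Lambda(A,A)\Lambda(B,B)+\Lambda(A,B)^2.$$
*Moreover, $Ee^{\mathrm i\theta Y(A,B)}=e^{-\theta^2\sigma^2/2}+o(1)$ for each real $\theta$.*

*Proof.* See Appendix C.

The last proposition shows that the off-diagonal part of $W$ is invisible from $K$.

**Proposition IV.4.** *If $A=\psi[W]$ with $\psi$ a fixed off-diagonal polynomial, and $B\in\mathcal A$ is symmetric, then $E[Y(A^\sharp,B)\mid K]\prec N^{-1/2}$.*

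*Proof.* See Appendix D.

### B. Proof of Theorem III.1

Let $\ell=\sum_i\ell_i$, so that $I_N=\|E[\ell\mid K]\|_{L^2}^2$. By (3), $\ell_i+(r_i-p)^2/(4p)$ has variance $O(1/N)$. These variables are independent, and $\sum_i(r_i-p)^2/p=S(W,W)/c+O_\prec(1)$. Since $E\ell=0$, it follows that
$$\frac\ell{\sqrt N}=-\frac{Y(W,W)}{4c}+o_{L^2}(1).\tag{13}$$

By compactness, it suffices to treat sequences along which $(\beta,c,H)$ converges. Fix a small $\epsilon>0$, and choose $k$ and $\psi$ from Proposition IV.2 for the limiting parameters. Put $A=\psi[W]$ and $U=W-q_k-A$. By continuity, $\tau(U^2)<\epsilon^2$ for large $N$.

Adding $\gamma\chi(A)W$ to both sides of $W=q_k+A+U$ gives
$$\alpha W=q_k+A^\sharp+U,\qquad\alpha=1+\gamma\chi(A).$$
Since $\chi(A)=c-c\rho_k-\chi(U)$, we have $\alpha=\beta+(1-\beta)\rho_k+O(\epsilon)$, which is bounded away from zero. Here and below, the constants in $O(\epsilon)$ depend only on $\kappa$.

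With $B=\alpha W+q_k$, bilinearity yields
$$\alpha^2Y(W,W)=Y(q_k,q_k)+Y(A^\sharp,B)+Y(U,B).$$
The first term is a function of $K$. The second has negligible conditional mean, by Proposition IV.4. The third has $L^2$ norm $O(\epsilon)+o(1)$ by Proposition IV.3, because $\langle B,B\rangle\le(|\alpha|+1)^2c$. Therefore
$$\alpha^2E[Y(W,W)\mid K]=Y(q_k,q_k)+O_{L^2}(\epsilon)+o_{L^2}(1).$$

By Proposition IV.2,
$$\Lambda(q_k,q_k)=2c\rho_k\big[\beta+(1-\beta)\rho_k\big]/\beta.\tag{14}$$
Combining (13), (14) and Proposition IV.3, we obtain
$$\sqrt{I_N/N}=\frac{\sqrt2\,\Lambda(q_k,q_k)}{4c\alpha^2}+O(\epsilon)+o(1)=V(\beta,\rho)^{-1/2}+O(\epsilon)+o(1).$$
Letting $\epsilon\to0$ proves the first claim.

For (9), give $O$ the Haar distribution. Given $K$, the matrix $X$ is then uniform on its $O(p)$-orbit, whatever $\beta'$. Thus $K$ is sufficient in this mixture model, whose Fisher information is $I_N(\beta')$. Use the squared cosine prior on $[\beta-\delta_N,\beta+\delta_N]$, whose own information is $\pi^2/\delta_N^2$. The van Trees inequality [15] bounds the Bayes risk of every estimator from below by
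$$\Big(\sup_{|\beta'-\beta|\le\delta_N}I_N(\beta')+\pi^2/\delta_N^2\Big)^{-1}.$$
By the first claim, applied under $(A_{2\kappa})$, this equals $(V(\beta,\rho)+o(1))/N$. ∎

### C. Proof of Theorem III.2 and Corollary III.1

The matrix $(\mu_{j+l}-\mu_j\mu_l)_{j,l\le k}$ is positive definite, since $\mu$ has infinite support. By compactness, its inverse is uniformly bounded for fixed $k$. Also $\rho_k\ge\rho_1\ge\kappa^{-2}$.

Consider the event on which $|\hat\mu_j-\mu_j|\le N^{-1/2}$ for $j\le2k$ and $|Y(K^j,K^l)|\le N^{1/4}$ for $j,l\le k$. Its complement has probability smaller than any power of $1/N$. It can be ignored, because $0<\hat\beta_k\le N$.

On the event, Proposition IV.1 shows that $\hat a$ and $\hat\rho_k$ differ from their population values by $O_\prec(1/N)$. Hence $T=S(q_k,q_k)/N+O_\prec(1/N)$. By (14),
$$1-\frac1{\rho_k}+\frac{\Lambda(q_k,q_k)}{2c\rho_k^2}=\frac1\beta,$$
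so a Taylor expansion of (5) gives
$$\sqrt N(\hat\beta_k-\beta)=-\frac{\beta^2}{2c\rho_k^2}\,Y(q_k,q_k)+O_\prec(N^{-1/2}).$$
Proposition IV.3 and (14) now prove (10). The bound on $\rho-\rho_k$ is part of Proposition IV.2.

Choose increasing integers $N_k$ such that, under $(A_{k+1})$ and for $N\ge N_k$, both errors in (10) are at most $1/k$. The second error is measured in Kolmogorov distance. Then $k_N=\max\{k:N_k\le N\}$ has the required property.

Item 1 of the corollary is contained in Proposition IV.2. Item 2 follows from the two theorems, applying (9) at interior values of $\beta$ and using the continuity of $V$.

For item 3, the risk of a linearly invariant estimator does not depend on $\Sigma$. We may therefore apply (9) to a matrix with $\lfloor p/2\rfloor$ eigenvalues equal to $\kappa$ and the others equal to $1$. By item 1 and continuity, its $\rho$ stays away from one. ∎

## V. Examples

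Formula (7) gives $\rho>[1-(1-c)_+^3]/(3c)$ for every spectrum. In particular, $\rho\to1$ as $c\to0$, in agreement with the low-dimensional experiments of [1].

Take the scatter matrix used in those experiments, $M_{ij}=0.8^{|i-j|}$, with $\beta=0.8$ and $N=2p\to\infty$. Then $\rho_1\to9/41$, whereas $\rho>7/12$. The asymptotic variance of the norm-based estimator $\hat\beta_1$ is about $14.8$ times the CRLB. That of $\hat\beta$ is less than $2.5$ times the CRLB.

The gain can be arbitrarily large. For $c=1/2$ and $H=(1-\epsilon)\delta_1+\epsilon\delta_{1/\epsilon}$, one has $\rho_1\le4\epsilon$, while still $\rho>7/12$.

## VI. Conclusion

For zero-mean MGGDs with $p\asymp N$, bounded condition number and unknown eigenvectors, we have found the exact asymptotic efficiency bound for the shape parameter. Unlike the classical CRLB, it depends on the spectrum of the scatter matrix. It is attained adaptively by an estimator built from the diagonals of the powers of the Gram matrix. Unknown location, unbounded condition numbers and an explicit rule for the degree $k_N$ are not treated here.

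## Appendix A. Proof of Proposition IV.1

Gradients are taken with respect to $Z$, for the Frobenius norm.

**Lemma A.1.** *If $F$ is a polynomial in $Z$ and $\|\nabla F\|\prec a_N$, then $F-EF\prec a_N$.*

*Proof.* The independent variables $\sqrt p\,\boldsymbol\xi_i$ and $\sqrt p\,t_i$ satisfy Poincaré inequalities with bounded constants. For the first, this is the spectral gap of the sphere. For the second, a log-concave law on the line has Poincaré constant at most twelve times its variance [16].

The inequality tensorizes. Applying it to powers of $|F-EF|$ bounds $\|F-EF\|_{L^m}$, for $m=2,4,8,\dots$, by $C_m$ times the $L^m$ norm of the gradient in these variables. That gradient has norm at most $\max_ie^{t_i/2}\|\nabla F\|\prec a_N$. ∎

Call $F$ *elementary* if it is a fixed linear combination of terms $N^a\sum_{i_1,\dots,i_m}\Pi$. Here $a$ is an integer, and $\Pi$ is a product of entries of $K$ and $W$ with indices among $i_1,\dots,i_m$.

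**Lemma A.2.** *If $F$ is elementary and $EF\prec N^{1/2}$, then $EF=b_0(\beta,c,H)+O(1/N)$ with $b_0$ bounded. For $\beta=1$, $b_0$ is a polynomial in $c,h_1,h_2,\dots$.*

*Proof.* Split each sum according to which indices coincide. The number of terms with a given pattern is a polynomial in $N$, and these terms have the same mean.

For $\beta=1$, Wick's formula expresses this mean as an integer power of $N$ times a polynomial in the traces $\operatorname{Tr}\Sigma^j=Nch_j$, $j\ge0$. Each term is homogeneous in every column of $Z$. For general $\beta$, its mean is therefore the Gaussian mean multiplied by finitely many ratios $E_\beta r_1^l/E_1r_1^l$. By (2) and Stirling's series, these ratios have asymptotic expansions to all orders in $1/p=1/(cN)$.

It follows that
$$EF=\sum_{j=0}^{j_0}b_j(\beta,c,H)N^j+O(1/N),$$
with bounded coefficients. Replacing $(N,p,\Sigma)$ by $(mN,mp,I_m\otimes\Sigma)$ leaves $(\beta,c,H)$ unchanged. Letting $m\to\infty$, the hypothesis forces $b_j=0$ for all $j\ge1$. ∎

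*Traces and entries.* We may write $\mathbf z_i=\mathbf g_i\sqrt{r_i}/\|\mathbf g_i\|$ with standard Gaussian vectors $\mathbf g_i$. The scalar factors are $1+O_\prec(N^{-1/2})$. Hence $\|Z\|\prec\sqrt N$ and $\|P\|\prec1$ in operator norm. Moreover, $P$ differs from its Gaussian version by $O_\prec(N^{-1/2})$ in that norm.

Let $\delta$ denote the derivative in a unit direction. Uniformly over directions,
$$\|\delta P\|_F\prec N^{-1/2},\qquad|\delta\tau_N(P)|\prec N^{-1},\qquad\|\delta d(P)\|_2\prec1.\tag{A.1}$$
The two lemmas give $\tau_N(P)=b_0+O_\prec(1/N)$. The Gaussian comparison, along the replicated sequence above, shows that $\tau(P):=b_0$ does not depend on $\beta$.

The law of $Z$ is invariant under permutations and sign changes of its columns. Thus $EP_{ij}=\mathbf 1_{i=j}E\tau_N(P)$, and Lemma A.1 gives
$$P_{ij}-\mathbf 1_{i=j}\tau_N(P)\prec N^{-1/2}.\tag{A.2}$$
In particular, $d_i(P)\prec1$. Then $\|\nabla S(A,B)\|\prec\sqrt N$, which gives the stated concentration of $S$.

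*Proof of (11).* By linearity, we may assume that $A,B,P,Q$ are words. Put
$$J_{ij}=P_{ij}Q_{ij}-\mathbf 1_{i=j}\tau_N(P)\tau_N(Q).$$
By (A.2), each row of $J$ has Euclidean norm $O_\prec(N^{-1/2})$. By (A.1) and the Cauchy–Schwarz inequality,
$$\sum_j|\delta J_{ij}|\prec N^{-1/2},\qquad\sum_{i,j}|\delta J_{ij}|\prec1.$$
Consequently $(Jd(B))_i$ has gradient $O_\prec(N^{-1/2})$. By exchangeability and $\sum_jd_j(B)=0$, its mean is
$$N^{-1}E\sum_j(P^TQ)_{jj}d_j(B)=N^{-3/2}ES(P^TQ,B)\prec N^{-1/2}.$$
Thus $\|Jd(B)\|_\infty\prec N^{-1/2}$, and likewise $\|J^Td(A)\|_\infty\prec N^{-1/2}$.

The variable $F=d(A)^TJd(B)$ is elementary, and these bounds give $F\prec\sqrt N$. They also give
$$\delta F=\delta d(A)^TJd(B)+d(A)^TJ\,\delta d(B)+d(A)^T(\delta J)d(B)\prec1.$$
The two lemmas now yield $F\prec1$. Replacing $\tau_N$ by $\tau$ costs $O_\prec(1)$, which proves (11).

*Proof of (12).* The variable $N^{-1/2}\sum_id_i(W)^2d_i(B)$ is elementary, is $O_\prec(\sqrt N)$, and has gradient $O_\prec(1)$. By the two lemmas, it is $O_\prec(1)$.

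Since $r_i/p=N^{-1/2}d_i(W)/c+\tau_N(W)/c$, Taylor's formula gives
$$v_i=\gamma d_i(W)+N^{-1/2}\big(\gamma'd_i(W)^2+\zeta\big)+O_\prec(1/N).$$
Here $\gamma'$ is a bounded constant, and $\zeta\prec1$ does not depend on $i$. The first term is handled by (11). For the others, use
$$\sum_jP_{ij}Q_{ij}d_j(B)=\tau(P)\tau(Q)d_i(B)+O_\prec(N^{-1/2}),$$
the cubic bound just proved, and $\sum_id_i(B)=0$. Their total contribution is $O_\prec(1)$. ∎

## Appendix B. Proof of Proposition IV.2

Since $\tau$ does not depend on $\beta$, we work along a Gaussian sequence whose parameters converge to $(c,H)$.

*Step 1: a trace identity.* For a word $F$ in $K,W$,
$$\tau(WF)=c\,\tau(F)+\sum_{F=F_1F_2,\ F_1\text{ nonempty}}\tau(F_1)\tau(F_2).\tag{B.1}$$
This is the usual Schwinger–Dyson identity. To check it, integrate by parts in $\tau_N(WF)=N^{-2}\sum_{a,i,j}Z_{ai}Z_{aj}F_{ji}$ with respect to $Z_{ai}$. Differentiating $Z_{aj}$ gives $c\tau_N(F)$. For a letter $L\in\{K,W\}$,
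$$\sum_aZ_{aj}\,\partial L/\partial Z_{ai}=e_ie_j^TL+Le_je_i^T.$$
An occurrence $F=F'LF''$ therefore contributes $\tau_N(F'L)\tau_N(F'')+O_\prec(1/N)$. This proves (B.1).

Let $\lambda_a$ be the eigenvalues of $K$, and let $\tilde W$ be $W$ written in an orthonormal eigenbasis of $K$. Consider the expectations of the positive measures
$$N^{-1}\sum_a\tilde W_{aa}\delta_{\lambda_a},\qquad N^{-1}\sum_{a,b}\tilde W_{ab}^2\delta_{(\lambda_a,\lambda_b)}.$$
Their moments converge to $\tau(WK^l)$ and $\tau(WK^lWK^m)$. They therefore converge to positive measures $\omega$ on $[0,R]$ and $\nu$ on $[0,R]^2$. Since $W\le\kappa K$, we have $\omega(dx)\le\kappa x\,\mu(dx)$. In particular, $\omega$ has no atoms.

*Step 2: identification of $\omega$.* Taking $F=K^j$ in (B.1) gives $\chi(K^j)=\sum_{l=1}^j\mu_l\mu_{j-l}$. Equivalently,
$$\int\frac{\omega(dx)}{x-z}=(c-1)s(z)-zs(z)^2.$$
Stieltjes inversion yields $\omega=f\mu$, which is the formula of [10]. Thus $\chi(K^j)=\operatorname{Cov}_\mu(x^j,f)$, and the population version of (4) is the system of normal equations for $q_k$. This proves item 1.

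*Step 3: the variance of $f$.* The imaginary part of (6) gives $c\int|ts/(1+ts)|^2H(dt)\le1$. By (6) and the Cauchy–Schwarz inequality,
$$|1+zs(z)|\le\sqrt c.\tag{B.2}$$
Hence $G(z)=(c-1)/2-zs(z)$ is bounded and analytic outside $[0,R]$. Its boundary value from above at $x>0$ is $f(x)/2-\mathrm i\pi xg(x)$. Cauchy's formula gives
$$G(z)^3-G(\infty)^3=\int_0^R\frac{-\frac34f(x)^2xg(x)+\pi^2x^3g(x)^3}{x-z}\,dx.$$
Here $G(\infty)=(c+1)/2$, and $G(z)\to|c-1|/2$ as $z\uparrow0$. By dominated convergence,
$$\int f^2d\mu=\frac{(c+1)^3-|c-1|^3}6+\frac{4\pi^2}3\int x^2g^3\,dx.$$
Since $\int f\,d\mu=c$, this says that $\operatorname{Var}_\mu f=c\rho$.

*Step 4: the mass of $\nu$ on the diagonal.* Take $F=K^lWK^m$ in (B.1) and sum the two geometric series. For every symmetric polynomial $\psi$, this gives
$$\int\psi\,d\nu=c\int\psi(y,y)\,\omega(dy)+\iint\frac{2x\psi(x,y)-(x+y)\psi(y,y)}{x-y}\,\mu(dx)\,\omega(dy).\tag{B.3}$$
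By polynomial approximation, (B.3) holds for all symmetric $C^1$ functions. For $\psi_\eta=\eta^2/((x-y)^2+\eta^2)$, it reads
$$\int\psi_\eta\,d\nu=\int\big[c-1-2y\operatorname{Re}s(y+\mathrm i\eta)\big]\,\omega(dy)+2\iint\psi_\eta\,d\mu\,d\omega.$$
Let $\eta\to0$. The last term vanishes because $\omega$ has no atoms, and (B.2) bounds the first integrand. We obtain the key identity
$$\nu\{x=y\}=\int f^2d\mu.\tag{B.4}$$

Now take $\psi=1-(1-(x-y)^2/R^2)^l$, which is off-diagonal. Expanding the square gives
$$\tau\big((W-q_k-\psi[W])^2\big)=\int(1-\psi)^2d\nu-\int f^2d\mu+\int(f-q_k)^2d\mu.$$
By (B.4), this tends to zero as $k,l\to\infty$. This proves item 3.

*Step 5: the rate in $k$.* If $\psi$ vanishes on the diagonal, symmetrizing (B.3) gives
$$\int\psi\,d\nu=\iint\psi(x,y)\,\frac{xf(y)-yf(x)}{x-y}\,\mu(dx)\mu(dy).$$
Since $\nu\ge0$ and $f$ is continuous, $f(x)/x$ is nonincreasing on $\{g>0\}$. Extend it to a nonincreasing function from $[0,R]$ to $[0,\kappa]$.

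A function of bounded variation has Chebyshev coefficients of order $1/j$. Some polynomial of degree $k-1$ therefore approximates this extension with squared $L^2(dx)$ error at most $C_\kappa/k$. Multiply that polynomial by $x$, and note that $x^2g(x)$ is bounded by (B.2). After enlarging the constant,
$$0\le\rho-\rho_k=\frac1c\int(f-q_k)^2d\mu\le\frac{C_\kappa}k.$$
Each $\rho_k$ is continuous in $(c,H)$, so their uniform limit $\rho$ is continuous.

*Step 6: equality cases.* The first moments of $\mu$ are
$$\mu_1=ch_1,\qquad\mu_2=ch_2+c^2h_1^2,\qquad\mu_3=ch_3+3c^2h_1h_2+c^3h_1^3.$$
The total mass of $\nu$ is $c^2+c$, so (B.4) gives $\nu\{x\ne y\}=c(1-\rho)$. By (B.3),
$$\int(x-y)^2d\nu=2\big(c\mu_2-(c+1)\mu_1^2\big)=2c^2(h_2-h_1^2).$$
Thus $\rho\le1$, with equality exactly when $H$ is a point mass. In that case $\rho_1=1$ too.

If $\rho=\rho_1$, then $f$ is affine $\mu$-almost everywhere, say with slope $b$. Then $\chi(K^j)=b(\mu_{j+1}-\mu_1\mu_j)$. For $j=1,2$, this gives $h_1=bh_2$ and $h_2=bh_3$. Hence $h_1h_3=h_2^2$, and $H$ is a point mass by the equality case of the Cauchy–Schwarz inequality. ∎

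## Appendix C. Proof of Proposition IV.3

For $i<j$, let $\mathcal R_{ij}$ be the derivative along the rotation $\dot{\mathbf z}_i=\mathbf z_j$, $\dot{\mathbf z}_j=-\mathbf z_i$. This rotation preserves Lebesgue measure and conjugates every element of $\mathcal A$. For symmetric $A$,
$$\mathcal R_{ij}A_{ii}=-\mathcal R_{ij}A_{jj}=2A_{ij},\qquad\mathcal R_{ij}A_{ij}=A_{jj}-A_{ii},$$
and the other diagonal entries do not move. Define
$$\mathcal L=\sum_{i<j}\big(\mathcal R_{ij}^2-N(u_i-u_j)W_{ij}\mathcal R_{ij}\big).$$
For smooth $F,F'$ that have polynomial growth together with their derivatives, integration by parts gives
$$E[F'\mathcal LF]=-E\sum_{i<j}\mathcal R_{ij}F\,\mathcal R_{ij}F'.\tag{C.1}$$

Write $S=S(A,B)$. The formulas above give
$$\mathcal R_{ij}S=2\sqrt N\big[A_{ij}(d_i(B)-d_j(B))+B_{ij}(d_i(A)-d_j(A))\big],$$
$$\sum_{i<j}\mathcal R_{ij}^2S=-4NS+8N\sum_{i\ne j}A_{ij}B_{ij}=-4NS+8N^2\langle A,B\rangle+O_\prec(N).$$
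For symmetric $P,Q$, apply (11) to the pairs $(PQ,I)$ and $(P,Q)$ and subtract. This yields
$$\sum_{i<j}P_{ij}Q_{ij}\big(d_i(A)-d_j(A)\big)\big(d_i(B)-d_j(B)\big)=\langle P,Q\rangle S(A,B)+O_\prec(1).\tag{C.2}$$
By (12), the same holds with $v$ in place of $d(A)$ on the left and $\gamma W$ in place of $A$ on the right. Therefore
$$\mathcal LS=2N\big[4N\langle A,B\rangle-S(A^\sharp,B)-S(A,B^\sharp)\big]+O_\prec(N).$$

Every symmetric element of $\mathcal A$ is the sum of a multiple of $W$ and an element with $\chi=0$. On these two types, $A^\sharp=\alpha_AA$ with $\alpha_A=\beta$ and $\alpha_A=1$ respectively. In both cases $2\langle A,\cdot\rangle=\alpha_A\Lambda(A,\cdot)$. If each of $A,B$ is of one of these types, then
$$\mathcal LS=-2N^{3/2}(\alpha_A+\alpha_B)Y(A,B)+O_\prec(N).\tag{C.3}$$
Since $E\mathcal LS=0$, we get $EY(A,B)\prec N^{-1/2}$. Proposition IV.1 then gives $Y(A,B)\prec1$. By bilinearity, both bounds hold for all symmetric $A,B$.

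Keep $A,B$ of the two special types, and let $A',B'$ be arbitrary symmetric elements. Put
$$\Xi=\Lambda(A,A')\Lambda(B,B')+\Lambda(A,B')\Lambda(B,A').$$
Expanding the product, and using (C.2) and $S=N\Lambda+O_\prec(\sqrt N)$, we find
$$\sum_{i<j}\mathcal R_{ij}S(A,B)\,\mathcal R_{ij}S(A',B')=2N^2(\alpha_A+\alpha_B)\,\Xi+O_\prec(N^{3/2}).$$
Insert this and (C.3) into (C.1), with $F'=\varphi(Y(A',B'))$ and $\varphi(y)=y$ or $\varphi(y)=e^{\mathrm i\theta y}$. The result is
$$E\big[Y(A,B)\,\varphi(Y(A',B'))\big]=\Xi\,E\varphi'(Y(A',B'))+o(1),$$
locally uniformly in $\theta$. This identity is bilinear in $(A,B)$, so it holds for all symmetric $A,B$.

Take $(A',B')=(A,B)$. The choice $\varphi(y)=y$ gives the second moment. The other choice shows that the characteristic function $\phi$ of $Y(A,B)$ satisfies $\phi'(\theta)=-\sigma^2\theta\phi(\theta)+o(1)$. Integrating this equation completes the proof. ∎

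## Appendix D. Proof of Proposition IV.4

We integrate by parts along motions of the data that leave $K$ fixed. The polynomial
$$a(x,y)=\frac{2\psi(x,y)}{y-x}=\sum_{l,m}a_{lm}x^ly^m$$
is antisymmetric. Hence, for each $i$, the $p\times p$ matrix
$$\Omega_i(X)=N^{-1}\sum_{l,m}a_{lm}XK^le_ie_i^TK^mX^T$$
is antisymmetric. It satisfies $\Omega_i(OX)=O\Omega_i(X)O^T$ for $O\in O(p)$.

The map $X\mapsto e^{t\Omega_i(X)}X$ therefore preserves each $O(p)$-orbit and commutes with the action of $O(p)$. It must preserve the unique invariant probability on each orbit, and hence Lebesgue measure. It also preserves $K$. Let $D_i$ be the derivative along this map at $t=0$. For every polynomial $F$ in $Z$, integration by parts gives
$$E\Big[D_iF-\tfrac12F\sum_ju_jD_ir_j\ \Big|\ K\Big]=0.\tag{D.1}$$
All the terms are integrable for large $p$, by (2).

We have $D_iZ=Z\Theta_i$, where $\Theta_i=\sum a_{lm}K^le_ie_i^TK^{m+1}$. Thus
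$$D_iW=W\Theta_i+\Theta_i^TW,\qquad D_ir_j=2N\sum_{l,m}a_{lm}(WK^l)_{ji}(K^{m+1})_{ji}.$$
The symmetrization of $y\,a(x,y)$ is $\psi$, so $\sum_jD_ir_j=2NA_{ii}$. Apply (D.1) with $F_i=N^{-1/2}d_i(B)$ and sum over $i$.

*The derivative term.* The matrix $D_iB$ is a finite sum of terms $Pe_ie_i^TQ$, with $P,Q\in\mathcal A$ independent of $i$. Each such term contributes to $\sum_iD_iF_i$ the amount
$$\sum_iP_{ii}Q_{ii}-\tau_N(PQ)=N\tau_N(P)\tau_N(Q)+\frac{S(P,Q)}N-\tau_N(PQ).$$
By Proposition IV.1, this is deterministic up to $O_\prec(1)$.

*The density term.* Write $u_j=1+v_j/\sqrt N$ and use (12). This gives
$$\tfrac12\sum_{i,j}F_iu_jD_ir_j=S(A,B)+\gamma b\,S(W,B)+O_\prec(1),$$
where
$$b=\sum_{l,m}a_{lm}\tau(WK^l)\mu_{m+1}=\iint\frac{2x\psi(x,y)}{x-y}\,\mu(dx)\,\omega(dy).$$
By (B.3), $b=\int\psi\,d\nu=\tau(AW)$. Also $\tau(A)=\int\psi(x,x)\,\omega(dx)=0$, so $b=\chi(A)$.

Consequently $E[S(A^\sharp,B)\mid K]$ is deterministic up to $O_\prec(1)$. By Proposition IV.3, its mean is $N\Lambda(A^\sharp,B)+O_\prec(1)$. Subtracting $N\Lambda(A^\sharp,B)$ and dividing by $\sqrt N$ proves the claim. ∎

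## References

[1] F. Pascal, L. Bombrun, J.-Y. Tourneret and Y. Berthoumieu, "Parameter estimation for multivariate generalized Gaussian distributions," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[2] T. Zhang, A. Wiesel and M. S. Greco, "Multivariate generalized Gaussian distribution: Convexity and graphical models," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[3] N. Ouzir, F. Pascal and J.-C. Pesquet, "Convex parameter estimation of perturbed multivariate generalized Gaussian distributions," arXiv:2312.07479.

[4] G. Verdoolaege and P. Scheunders, "On the geometry of multivariate generalized Gaussian models," *J. Math. Imaging Vis.*, vol. 43, 2012.

[5] K. V. Mardia, "Measures of multivariate skewness and kurtosis with applications," *Biometrika*, vol. 57, 1970.

[6] Z. T. Ke, K. Bose and J. Fan, "Higher moment estimation for elliptically-distributed data: Is it necessary to use a sledgehammer to crack an egg?," arXiv:1812.05697.

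[7] S. Wang and M. E. Lopes, "A bootstrap method for spectral statistics in high-dimensional elliptical models," *Electron. J. Statist.*, vol. 17, 2023.

[8] B. Zhou, P. Xu and C. Wang, "Statistical inference on kurtosis of elliptical distributions," arXiv:2408.12131.

[9] M. S. Çadırcı and Y. Ünal, "A nonparametric goodness-of-fit test for high-dimensional generalized Gaussian distributions via nearest-neighbor graphs," arXiv:2604.19493.

[10] O. Ledoit and S. Péché, "Eigenvectors of some large sample covariance matrix ensembles," *Probab. Theory Related Fields*, vol. 151, 2011.

[11] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, I," *Comm. Math. Phys.*, vol. 155, 1993.

[12] E. Meckes, "On the approximate normality of eigenfunctions of the Laplacian," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

[13] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sb.*, vol. 1, 1967.

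[14] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[16] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, 1999.
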